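\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\F{\mathcal F}
\def\cO{\mathcal O}
\def\one{\mathbf 1}
\DeclareMathOperator{\artanh}{artanh}

\title{The value of doubt in the put--call ghost game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two players hold a perpetual put and a perpetual call on the same geometric Brownian motion. Only the first to exercise is paid, and neither is sure that the other exists. We ask how much this doubt is worth. If the put strike is at most the call strike, the game has exactly one Nash equilibrium, and its two stopping boundaries solve a Goursat problem. Between the complete-information thresholds, a doubt of size $q$ raises both values by an amount of order $q^{1-\kappa}$, with an explicit $\kappa\in(0,1)$. For a driftless asset this remains true below an explicit critical ratio of the strikes, and at that ratio the gain is of order $1/\log(1/q)$. If the log-ratio exceeds its critical value by a small $\epsilon$, the doubt needed for both players to wait is $\exp(-(c+o(1))/\sqrt\epsilon)$, with an explicit $c$.
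\end{abstract}

\section{Introduction}

An opportunity that can be taken only once may attract agents with opposite interests, one waiting for a low price and the other for a high price. Fear of losing the opportunity makes each of them act earlier, which gives the other more to fear. If they are unsure of each other's existence, this feedback is weakened.

We study the put--call ghost game proposed by Ekstr\"om and Wang \cite[Example 5.2]{EW}. The asset is a geometric Brownian motion, Player~1 holds a put with strike $K_1$, and Player~2 holds a call with strike $K_2$. A forestalled player gets nothing, and Player~$i$ has an opponent with probability $p_i\in(0,1)$. We call $q=1-p_1\wedge p_2$ the \textbf{doubt}, and we ask how much a small doubt adds to the values of the game with complete information.

One might expect a gain of order $q$. The true gain is larger, because a player who lets a good price pass is mistaken for a ghost and so makes the opponent more patient. To measure the effect we first \textbf{solve the game}: for $K_1\le K_2$ we construct an equilibrium and prove that it is the only one among all randomised stopping times. For starting points between the complete-information thresholds, the gain is then of order $q^{1-\kappa}$, where $\kappa$ is the product of the slopes of the two best responses.

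For a driftless asset we also allow \textbf{overlapping payoffs}, $K_1>K_2$. The same results hold as long as $\log(K_1/K_2)$ is below an explicit number $\chi_c$. At $\chi_c$ the gain is of order $1/\log(1/q)$. At $\chi_c+\epsilon$, the doubt that is needed for both players to wait is
\[
\exp\Big(-\frac{\pi+o(1)}{2(1+16r/\sigma^2)^{1/4}\sqrt\epsilon}\Big),\qquad \epsilon\downarrow0,
\]
where $r$ is the discount rate and $\sigma$ the volatility.

\subsection{Literature review}

De Angelis and Ekstr\"om \cite{DE} introduced ghost games and found an equilibrium when the players have the same payoff. Ekstr\"om and Wang \cite{EW} added asymmetry and consolation. In the cases solved in these papers a single belief is reflected in a single boundary. For the put--call game with $K_1<K_2$, \cite{EW} predicts reflection in two surfaces and lists six boundary conditions, without solving them or verifying an equilibrium. That prediction is our starting point, and our verification follows their martingale method. Symmetric equilibria driven by beliefs appear in the exit games of \cite{KP,CP}, and randomised equilibria of symmetric preemption games with complete information in \cite{CO}.

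Games with complete information in which the players stop on opposite sides are treated in \cite{A,DFM,MM,HL}, mainly for wars of attrition. Our use of harmonic tangents comes from the geometric approach to optimal stopping \cite{DK}. That a small doubt can prevent unravelling is the theme of the reputation literature, see \cite{KMRW}. The inverse square root in the formula above is the classical passage time near a saddle-node bifurcation \cite[Section 4.3]{S}; here the passage takes place in two belief variables at once.

\subsection{Preview}

Section~\ref{sec:form} describes the game. In Section~\ref{sec:bdry} the six boundary conditions are reduced to a Goursat problem. Section~\ref{sec:eq} shows that the game has a unique equilibrium wherever this problem is solvable (Theorems~\ref{thm:exist} and~\ref{thm:unique}). Section~\ref{sec:doubt} finds the value of a small doubt (Theorems~\ref{thm:power} and~\ref{thm:critical}).

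\section{Problem formulation}\label{sec:form}

Let $dX_t=\mu X_t\,dt+\sigma X_t\,dW_t$ with $X_0=x>0$, where $\sigma>0$ and the discount rate satisfies $r>\max(\mu,0)$. We use the augmented filtration of $X$ and write $\mathcal L$ for its generator. Let $\gamma>1$ and $\eta<0$ be the roots of $\frac{\sigma^2}{2}z(z-1)+\mu z=r$, and put $\delta=\gamma-\eta$. A linear combination $H$ of $x^\gamma$ and $x^\eta$ is called \emph{harmonic}. For such a function $e^{-rt}H(X_t)$ is a martingale. If $H\not\equiv0$, then $H$ has at most one zero, and it changes sign there.

The payoffs and the single-player exercise boundaries are
\[
g_1(x)=(K_1-x)^+,\quad g_2(x)=(x-K_2)^+,\qquad b_1=\frac{\eta K_1}{\eta-1},\quad b_2=\frac{\gamma K_2}{\gamma-1}.
\]
We write $\chi=\log(K_1/K_2)$. All payoffs are zero at time infinity.

A \emph{control} is a right-continuous, non-decreasing, adapted process $\Gamma$ with values in $[0,1]$ and $\Gamma_{0-}=0$. Player~$i$ stops when $\Gamma^i$ first exceeds a private uniform variable. The opponent of Player~$i$ exists with probability $p_i\in(0,1)$, independently of everything else, and Player~2 wins ties. By \cite[Proposition 2.6]{EW}, a stopping time $\tau$ earns
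\[
J_1(\tau,\Gamma^2)=\E\big[e^{-r\tau}(1-p_1\Gamma^2_\tau)g_1(X_\tau)\big],\qquad
J_2(\Gamma^1,\tau)=\E\big[e^{-r\tau}(1-p_2\Gamma^1_{\tau-})g_2(X_\tau)\big].
\]
A control $\Gamma$ earns the average, over $v\in(0,1)$, of the payoffs of $\inf\{t:\Gamma_t>v\}$.

\begin{definition}
Given $x$, a pair of controls is a \emph{Nash equilibrium} if each control maximises its player's payoff against the other.
\end{definition}

It is convenient to measure beliefs on a logarithmic scale. Put
\[
\lambda_i=-\log(1-p_i),\qquad \Lambda^i_t=\log\frac{1-p_i\Gamma^{3-i}_t}{1-p_i}.
\]
Then $1-e^{-\Lambda^i_t}$ is the probability that Player~$i$ assigns to competition if nobody has stopped by time $t$. The pair $\Lambda=(\Lambda^1,\Lambda^2)$ determines the controls, and $\Lambda_{0-}=\lambda=(\lambda_1,\lambda_2)$. For $0<n<\lambda_2$ and $0<m<\lambda_1$ define the \emph{levels}
\[
\tau_1(n)=\inf\{t\ge0:\Lambda^2_t\le n\},\qquad \tau_2(m)=\inf\{t\ge0:\Lambda^1_t\le m\}
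\]
of Players 1 and 2. Thus $t<\tau_1(n)$ if and only if $\Lambda^2_t>n$. Finally, let
\[
R^1_t=e^{\Lambda^1_t-rt}g_1(X_t),\qquad R^2_t=e^{\Lambda^2_{t-}-rt}g_2(X_t),
\]
and call $\tau$ \emph{optimal} for Player~$i$ if it maximises $\E R^i_\tau$. If $\tau$ is optimal and $\rho$ is a stopping time, then
\begin{equation}\label{opt}
R^i_\tau\ge\E[R^i_\rho\mid\F_\tau]\ \text{ on }\{\tau\le\rho\},\qquad
\E[R^i_\tau\mid\F_\rho]\ge R^i_\rho\ \text{ on }\{\rho<\tau\}.
\end{equation}

\begin{lemma}\label{lem:levels}
A pair of controls is a Nash equilibrium if and only if almost every level of each player is optimal. If $\tau$ is optimal for Player~$i$, then $g_i(X_\tau)>0$ on $\{\tau<\infty\}$. In every equilibrium, almost surely for all $t$,
\begin{equation}\label{apriori}
X_t>b_1\ \text{ if }\Lambda^2_t>0,\qquad X_t<b_2\ \text{ if }\Lambda^1_t>0.
\end{equation}
\end{lemma}

\begin{proof}
The substitution $e^n=(1-p_2v)/(1-p_2)$ shows that the payoff of Player~1 is the average of $e^{-\lambda_1}\E R^1_{\tau_1(n)}$ with density proportional to $e^n$. The same applies to Player~2, which proves the first claim. The second follows from \eqref{opt}, since waiting always has positive value.

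Let $\rho$ be the first time that $X\le b_1$. On $\{\rho<\tau\}$,
\[
\E[R^1_\tau\mid\F_\rho]\le e^{\Lambda^1_\rho}\,\E[e^{-r\tau}g_1(X_\tau)\mid\F_\rho]<R^1_\rho .
\]
The last inequality holds because the discounted single-player value has strictly negative drift below $b_1$, where $X$ spends positive time immediately after $\rho$. Hence optimal levels satisfy $\tau_1(n)\le\rho$. This gives the first half of \eqref{apriori}, and the second is obtained in the same way.
\end{proof}

From now on, arguments for Player~2 are the mirror images of those for Player~1, and we point out where the tie rule matters. The letters $c,C$ denote positive constants that may change from line to line.

\section{The stopping boundaries}\label{sec:bdry}

Let $T_1(\cdot\,;z)$ and $T_2(\cdot\,;z)$ be the harmonic functions tangent at $z$ to $K_1-x$ and to $x-K_2$, respectively. Put
\[
k(x,z)=\frac z\delta\Big[\Big(\frac xz\Big)^\gamma-\Big(\frac xz\Big)^\eta\Big],\qquad
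q_1(z)=\frac{2(rK_1-(r-\mu)z)}{\sigma^2z^2},\qquad q_2(z)=\frac{2((r-\mu)z-rK_2)}{\sigma^2z^2}.
\]
Differentiating the tangency conditions shows that the harmonic function $\partial_zT_i(\cdot\,;z)$ has value $0$ and slope $-q_i(z)$ at $z$. Therefore
\begin{equation}\label{dT}
\partial_zT_i(x;z)=-q_i(z)k(x,z).
\end{equation}
Let $I_i=\{z:g_i(z)>0,\ T_i(K_i;z)>0\}$.

\begin{lemma}\label{lem:tangent}
The sets $I_1$ and $I_2$ are open intervals with endpoints $0$ and $\infty$, respectively. Moreover, $b_i\in I_i$ and $q_i>0$ on $I_i$. If $z\in I_i$, then $T_i(x;z)>g_i(x)$ for all $x\ne z$ in the closure of $\{g_i>0\}$. If $\mu=0$, then $I_i=\{g_i>0\}$.
\end{lemma}

\begin{proof}
By \eqref{dT},
\[
T_1(x;z)-(K_1-x)=\int_z^xq_1(y)k(x,y)\,dy.
\]
The function $q_1$ is positive below $z_1=rK_1/(r-\mu)$ and negative above it. Hence $I_1\subseteq(0,z_1\wedge K_1)$, and $T_1(K_1;\cdot)$ decreases on this interval. If $\mu=0$, then $z_1=K_1$ and $I_1=(0,K_1)$. Also, $b_1\in I_1$ since $T_1(x;b_1)$ is a positive multiple of $x^\eta$.

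For $z\in I_1$ the integral is positive when $x\le z_1$ and $x\neq z$. If $z_1<K_1$, the left-hand side is positive at both ends of $[z_1,K_1]$, and $\mathcal L-r$ applied to it is non-positive there. It is then positive on $[z_1,K_1]$ by the maximum principle.
\end{proof}

To see which boundaries to expect, write $(m,n)$ for the current value of $\Lambda$. The conditions proposed in \cite{EW} are that the values $u_1,u_2$ are harmonic between two surfaces $L(m,n)<U(m,n)$, with
\[
u_1=g_1,\ \ \partial_nu_1=0,\ \ \partial_nu_2+u_2=0\ \text{ at }L,\qquad
u_2=g_2,\ \ \partial_mu_2=0,\ \ \partial_mu_1+u_1=0\ \text{ at }U.
\]
The first two give $(\partial_xu_1-g_1')\,\partial_nL=0$. Reflection requires that $L$ moves with $n$, so we expect $u_1=T_1(\cdot\,;L)$, and likewise $u_2=T_2(\cdot\,;U)$. By \eqref{dT}, the two remaining conditions become
\begin{equation}\label{goursat}
\partial_mL=f_1(L,U),\quad \partial_nU=-f_2(L,U),\qquad L(0,n)=b_1,\quad U(m,0)=b_2.
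\end{equation}
Here, with $s=\log(u/l)$ and $\Delta(s)=\delta/(e^{\delta s}-1)$,
\begin{equation}\label{f}
\begin{split}
f_1(l,u)&=\frac{T_1(u;l)}{q_1(l)k(u,l)}=\frac1{q_1(l)}\Big[\frac{K_1-l}{l}\big(\Delta(s)-\eta\big)-1\Big],\\
f_2(l,u)&=\frac{T_2(l;u)}{q_2(u)|k(l,u)|}=\frac1{q_2(u)}\Big[\frac{u-K_2}{u}\big(\Delta(s)+\gamma\big)-1\Big].
\end{split}
\end{equation}
This is a Goursat problem, that is, a hyperbolic system with data on two characteristics. We now study it rigorously on
\[
\cO=\{(l,u)\in I_1\times I_2:l<u\},
\]
where $f_1,f_2$ are smooth and $\partial_uf_1<0<\partial_lf_2$.

\begin{definition}
A point $\nu\in[0,\infty)^2$ is \emph{regular} if \eqref{goursat} has a continuous $\cO$-valued solution on $[0,\nu_1]\times[0,\nu_2]$.
\end{definition}

Consider continuous $\cO$-valued pairs on a closed rectangle, with $L$ absolutely continuous in $m$ and $U$ in $n$. Call such a pair a \emph{subsolution} if $\partial_mL\le f_1(L,U)$ and $-\partial_nU\le f_2(L,U)$, and a \emph{supersolution} if the reverse inequalities hold.

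\begin{lemma}\label{lem:goursat}
\begin{itemize}
\item[(i)] Let $(L,U)$ be a subsolution and $(\tilde L,\tilde U)$ a supersolution. If $L\le\tilde L$ on the left side of the rectangle and $U\ge\tilde U$ on the bottom side, then both inequalities hold everywhere.
\item[(ii)] The regular points form a relatively open set, on which the solution of \eqref{goursat} is unique and $C^1$.
\item[(iii)] Along the solution, $f_1>0$ and $f_2>0$. Moreover, $L$ is strictly increasing in $n$ when $m>0$, and $U$ is strictly decreasing in $m$ when $n>0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Place the lower left corner at the origin, and let $A=(L-\tilde L)^+$ and $B=(\tilde U-U)^+$. Since $\partial_uf_1<0<\partial_lf_2$,
\[
A(m,n)\le C\int_0^m(A+B)(j,n)\,dj,\qquad B(m,n)\le C\int_0^n(A+B)(m,j)\,dj .
\]
The maximum of $e^{-4C(m+n)}(A+B)$ is thus at most half of itself, so it is zero.

(ii) Uniqueness follows from (i). Change $f_1,f_2$ outside a compact subset of $\cO$ so that they become globally Lipschitz. Picard iteration solves this \emph{truncated problem} uniquely on every rectangle, and openness follows by continuity. The function $L(\cdot,n)$ solves an ordinary differential equation whose right-hand side $f_1(l,U(m,n))$ is continuously differentiable in $(l,n)$. Hence $L$ is $C^1$, and so is $U$.

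(iii) By \eqref{f}, $f_1>0$ for $m=0$ and $f_2>0$ for $n=0$. Suppose that $f_1f_2$ vanishes somewhere in a rectangle of regular points, and choose such a point $\nu$ with $\nu_1+\nu_2$ minimal. Below $\nu$ the function $L$ is non-decreasing in $m$. Comparison for the scalar equation $\partial_nU=-f_2(L,U)$ then gives $\partial_mU\le0$. Thus $F=f_1(L,U)$ satisfies
\[
\partial_mF=(\partial_lf_1)F+(\partial_uf_1)\,\partial_mU\ge(\partial_lf_1)F,
\]
and $F(\nu)>0$. Similarly $f_2>0$ at $\nu$, a contradiction. The last assertion follows from the same scalar comparison, now with strict inequalities.
\end{proof}

Since $f_1>0$, the function $T_1(\cdot\,;L)$ is positive at $L$ and at $U$, and hence between them. Together with \eqref{dT} and Lemma~\ref{lem:tangent}, this shows that at every regular point
\begin{equation}\label{dom}
T_1(y;z)>g_1(y)\qquad\text{for }z\le L(m,n),\quad y\le U(m,n),\quad y\ne z.
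\end{equation}

We next find the stationary points. By \eqref{f}, the equations $T_1(u;l)=T_2(l;u)=0$ with $l<u$ are equivalent to
\[
l=K_1e^{-\beta_1(s)},\qquad u=K_2e^{\beta_2(s)},\qquad \Phi(s):=\beta_1(s)+\beta_2(s)-s=\chi,
\]
where $s>0$ and
\[
\beta_i(s)=\log\Big(1+\frac1{\Delta(s)+a_i}\Big),\qquad a_1=-\eta,\quad a_2=\gamma-1 .
\]
The function $Q=-\Delta'=\Delta(\Delta+\delta)$ decreases from $\infty$ to $0$, and differentiation gives $\beta_i'>0$ and
\[
\Phi'=\frac{Q^2+(a_1-a_2)^2Q-a_1a_2(a_1+1)(a_2+1)}{(Q+a_1a_2+a_1)(Q+a_1a_2+a_2)} .
\]
So $\Phi'$ has a single zero $s_c$. The function $\Phi$ increases from $0$ to $\chi_c:=\Phi(s_c)>0$ and then decreases to $-\infty$. For $\chi\le\chi_c$, let $s^*\ge s_c$ be the largest root of $\Phi=\chi$, and let $(L^*,U^*)$ be the corresponding pair $(l,u)$.

\begin{proposition}\label{prop:global}
Assume that $K_1\le K_2$, or that $\mu=0$ and $\chi\le\chi_c$. Then $(L^*,U^*)\in\cO$, every point is regular, and
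\[
b_1\le L<L^*<U^*<U\le b_2.
\]
Moreover, $(L,U)(m,n)\to(L^*,U^*)$ as $m\wedge n\to\infty$.
\end{proposition}

\begin{proof}
Since $0<\beta_i(s^*)<\beta_i(\infty)$, we have $b_1<L^*<K_1$ and $K_2<U^*<b_2$. For $\mu=0$ this shows that $(L^*,U^*)\in\cO$. If $K_1\le K_2$, then $K_1$ lies below the zero $U^*$ of $T_1(\cdot\,;L^*)$. Hence $L^*\in I_1$, and similarly $U^*\in I_2$.

Compose $f_1,f_2$ with the projection on the box $[b_1,L^*]\times[U^*,b_2]\subset\cO$, and solve the resulting Lipschitz problem. On the box,
\[
f_1(b_1,u)>0\ge f_1(L^*,u),\qquad f_2(l,b_2)>0\ge f_2(l,U^*),
\]
so the solution stays in the box and solves \eqref{goursat}. The strict inequalities follow from strict monotonicity. The monotone limit of $(L,U)$ is a common zero of $f_1$ and $f_2$, since otherwise $L$ or $U$ would be unbounded. By maximality of $s^*$, the only common zero in the box is $(L^*,U^*)$.
\end{proof}

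\begin{remark}\label{rem:complete}
Under these assumptions $T_1(\cdot\,;L^*)$ dominates $g_1$ on $(0,U^*]$, touches it at $L^*$ and vanishes at $U^*$. The mirror statement holds for Player~2. By optional sampling, the thresholds $L^*$ and $U^*$ form an equilibrium of the game with $p_1=p_2=1$. Its values on $[L^*,U^*]$ are $u_1^*=T_1(\cdot\,;L^*)$ and $u_2^*=T_2(\cdot\,;U^*)$.
\end{remark}

\section{The equilibrium}\label{sec:eq}

At regular points put
\[
w_1(y,m,n)=e^mT_1(y;L(m,n)),\qquad w_2(y,m,n)=e^nT_2(y;U(m,n)).
\]
These functions and their derivatives in $m$ and $n$ are harmonic in $y$. By \eqref{dT} and \eqref{goursat},
\begin{equation}\label{bc}
\partial_mw_i=0\ \text{ at }y=U(m,n),\qquad \partial_nw_i=0\ \text{ at }y=L(m,n),\qquad i=1,2.
\end{equation}
Furthermore, $\partial_mw_1=e^mg_1(L)>0$ at $y=L$, and $\partial_nw_2>0$ at $y=U$. Consequently,
\begin{equation}\label{sign}
\partial_mw_1\text{ has the sign of }U-y,\qquad \partial_nw_2\text{ has the sign of }y-L.
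\end{equation}
Note also that $T_1(y;L)\le T_1(y;b_1)$ for $y\ge L$. So, on a rectangle of regular points, $w_1$ is bounded above for $y\ge b_1$, and likewise $w_2$ for $y\le b_2$.

\subsection{Construction and verification}

Let $\lambda$ be regular. The candidate equilibrium is defined by
\begin{equation}\label{refl}
\tau_1(n)=\inf\{t:X_t\le L(\Lambda^1_t,n)\},\qquad \tau_2(m)=\inf\{t:X_t\ge U(m,\Lambda^2_t)\}.
\end{equation}

\begin{lemma}\label{lem:refl}
There is a pair of controls that satisfies \eqref{refl} for all levels. It is the only pair that satisfies \eqref{refl} for dense sets of levels.
\end{lemma}

\begin{proof}
Under \eqref{refl}, $\Lambda^2$ is constant while $X>L(\lambda)$, and $\Lambda^1$ is constant while $X<U(\lambda)$. Cut time at the successive passages of $X$ between two fixed points of $(L(\lambda),U(\lambda))$. These times do not accumulate, and on each piece one belief is frozen. If $\Lambda^1=m$ on a piece that starts at $t_0$, then on this piece \eqref{refl} is equivalent to
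\[
\Lambda^2_t=\Lambda^2_{t_0-}\wedge\inf\Big\{n\in[0,\lambda_2]:L(m,n)\ge\min_{[t_0,t]}X\Big\}.
\]
This process is adapted. It is right-continuous because $L(m,\cdot)$ is continuous and either strictly increasing or constant. Induction over the pieces completes the proof.
\end{proof}

\begin{theorem}\label{thm:exist}
Let $p_1,p_2\in(0,1)$ be such that $\lambda$ is regular. For every $x>0$, the pair defined by \eqref{refl} is a Nash equilibrium. If $L(\lambda)\le x\le U(\lambda)$, then $\Gamma^1_0=\Gamma^2_0=0$ and the values are
\[
u_1=T_1(x;L(\lambda)),\qquad u_2=T_2(x;U(\lambda)).
\]
If $x<L(\lambda)$, they are $u_1=g_1(x)$ and $u_2=e^{-\lambda_2}w_2(x,\Lambda_0)$, and symmetrically if $x>U(\lambda)$.
\end{theorem}

\begin{proof}
Let $N^i_t=e^{-rt}w_i(X_t,\Lambda_t)$. Since the beliefs move one at a time,
\begin{align*}
w_i(y,\Lambda_t)=w_i(y,\Lambda_0)&-\int_0^{\Lambda^1_0}\one_{\{\tau_2(m)\le t\}}\,\partial_mw_i(y,m,\Lambda^2_{\tau_2(m)})\,dm\\
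&-\int_0^{\Lambda^2_0}\one_{\{\tau_1(n)\le t\}}\,\partial_nw_i(y,\Lambda^1_{\tau_1(n)},n)\,dn .
\end{align*}
The levels in these integrals stop at positive times, and hence exactly on the boundaries in \eqref{refl}. By \eqref{bc}, each integrand is a harmonic function that vanishes at the position of $X$ when the indicator switches on. Its coefficients are bounded and known at that time. Setting $y=X_t$ and discounting, we find that $N^i$ is a continuous martingale.

We claim that $N^i\ge R^i$. If $\Lambda^1_t>0$, then $X_t\le U(\Lambda_t)$ and \eqref{dom} gives $N^1_t\ge R^1_t$. If $\Lambda^1_t=0$, we use $T_1(\cdot\,;b_1)\ge g_1$. In the same way $N^2_t\ge e^{\Lambda^2_t-rt}g_2(X_t)$, and taking left limits gives $N^2_t\ge R^2_t$ for $t>0$. It remains to treat $t=0$ when $\Lambda^2_0<\lambda_2$ and $g_2(x)>0$. Then $x\le L(\lambda_1,n)$ for $n>\Lambda^2_0$, so \eqref{sign} and Lemma~\ref{lem:tangent} give $N^2_0\ge w_2(x,\lambda)\ge R^2_0$. This proves the claim, and thus $\E R^i_\tau\le N^i_0$ for every $\tau$.

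Suppose that $x\ge L(\lambda_1,0)$. At every finite $\tau_1(n)$ we then have $X=L(\Lambda)$, so that $R^1=N^1$. Before that time $0\le N^1_t\le Ce^{-rt}$. Hence $\E R^1_{\tau_1(n)}=N^1_0$, and all levels of Player~1 are optimal.

If $x<L(\lambda_1,0)$, then Player~1 stops at once. Fix $d\in(L(\lambda),U(\lambda))$, and let $\rho$ be its hitting time. By \eqref{dom}, the martingale $e^{\lambda_1-rt}T_1(X_t;x)$ dominates $R^1$ up to $\rho$, and by \eqref{dT} it dominates $N^1$ at $\rho$. Hence $\E R^1_\tau\le e^{\lambda_1}g_1(x)=R^1_0$ for every $\tau$.

The same arguments apply to Player~2, because $\Lambda^2$ does not jump at $\tau_2(m)$. Lemma~\ref{lem:levels} completes the proof.
\end{proof}

\subsection{Uniqueness}

We show that, in an arbitrary equilibrium, no level stops later or earlier than \eqref{refl} prescribes. Both proofs use a martingale in which one belief is frozen. Given any controls and a regular point $(m,n)$ with $m\le\lambda_1$, put $Y_t=e^{-rt}w_1(X_t,\Lambda^1_t\wedge m,n)$ and
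\begin{equation}\label{M}
M_t=Y_t+\int_0^m\one_{\{\tau_2(j)\le t\}}\,e^{-r\tau_2(j)}\,\partial_mw_1(X_{\tau_2(j)},j,n)\,dj .
\end{equation}
This is a continuous martingale, since it equals
\[
e^{-rt}T_1(X_t;b_1)+\int_0^me^{-r(t\wedge\tau_2(j))}\,\partial_mw_1(X_{t\wedge\tau_2(j)},j,n)\,dj .
\]
In the first lemma, $\lambda$ need not be regular.

\begin{lemma}\label{lem:late}
Consider a Nash equilibrium and a regular point $(m,n)\in(0,\lambda_1)\times(0,\lambda_2)$. Almost surely,
\begin{equation}\label{late}
L(m,n)\le X_t\le U(m,n)\qquad\text{for all }t<\tau_1(n)\wedge\tau_2(m).
\end{equation}
\end{lemma}

\begin{proof}
By openness it suffices to fix a regular $\nu\le\lambda$ and treat $(m,n)\in(0,\nu_1)\times(0,\nu_2)$. Fix $d\in(L(\nu),U(\nu))$. Let $\varepsilon(v)\ge0$ be the smallest amount by which both bounds in \eqref{late} must be relaxed to hold almost surely for each such $(m,n)$ with $m+n\le v$. The function $\varepsilon$ is non-decreasing, and it is bounded by \eqref{apriori}.

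Let $\tau=\tau_1(n)$ be optimal, and put $S=\int_0^{m+n}\varepsilon(v)\,dv$. If $\tau_2(j)$ is finite and $0<\tau_2(j)\le\tau$, then by continuity
\[
b_1\le X_{\tau_2(j)}\le b_2\wedge\big(U(j,n)+\varepsilon(j+n)\big).
\]
By \eqref{sign}, the derivative in \eqref{M} is then at least $-C\varepsilon(j+n)$. On $\{\tau>0\}$, \eqref{apriori} gives $|Y_t|\le Ce^{-rt}$ for $t\le\tau$. Since $X_\tau<K_1$ when $\tau$ is finite, Lemma~\ref{lem:tangent} and optional sampling yield, for any stopping time $\rho'$,
\begin{equation}\label{cont}
\E\big[e^{\Lambda^1_\tau\wedge m-r\tau}g_1(X_\tau)\mid\F_{\rho'}\big]\le Y_{\rho'}+CSe^{-r\rho'}\qquad\text{on }\{\rho'<\tau\}.
\end{equation}

For $\theta>0$, let $\rho$ be the first time that $X\le L(m,n)-\theta$. We work on the event $A=\{\rho<\tau\wedge\tau_2(m)\}$. Put $z=X_\rho$, let $\rho'$ be the first time after $\rho$ that $X=d$, and let
\[
\rho''=\tau\wedge\rho',\qquad Z=\E[R^1_\tau\mid\F_{\rho''}].
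\]
On $A$ we have $\Lambda^1_\tau\le\Lambda^1_\rho-m+\Lambda^1_\tau\wedge m$. Also $Y_{\rho'}\le e^{-r\rho'}w_1(d,m,n)$ by \eqref{sign}, and $T_1(d;L(m,n))\le T_1(d;z)-c\theta$ by \eqref{dT}. Suppose that $c\theta>CS$. Using \eqref{cont} on $\{\rho'<\tau\}$ and \eqref{dom} on $\{\tau\le\rho'\}$, we obtain
\[
Z\le e^{\Lambda^1_\rho-r\rho''}T_1(X_{\rho''};z)\qquad\text{on }A\cap\{\rho''<\infty\},
\]
with strict inequality unless $X_{\rho''}=z$. On $\{\rho''=\infty\}$ we have $Z=0$.

The martingale $e^{-rt}T_1(X_t;z)$ is positive on $[\rho,\rho']$, so $\E[Z\mid\F_\rho]\le R^1_\rho$ on $A$. By \eqref{opt} equality holds, and therefore $X_{\rho''}=z$ on $A\cap\{\rho''<\infty\}$. Since $\rho''>\rho$ and $r>0$, this gives $Z<R^1_\rho$ on $A$. Hence $\P(A)=0$.

The lower bound in \eqref{late} thus fails by at most $CS$. This extends to every $n$ by approximation from above with optimal levels. For Player~2 we use $Y_{\tau-}$ in place of $Y_\tau$, which is allowed because $M$ is continuous. Priority can only increase the reward $R^2_\rho$ from deviating, so the argument goes through. We conclude that $\varepsilon(v)\le C\int_0^v\varepsilon$, and Gronwall's lemma gives $\varepsilon=0$.
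\end{proof}

\begin{lemma}\label{lem:early}
Consider a Nash equilibrium with $\lambda$ regular. For almost all $n$ and $m$, almost surely when the respective level is finite,
\begin{equation}\label{early}
X_{\tau_1(n)}\le L(\Lambda^1_{\tau_1(n)},n),\qquad X_{\tau_2(m)}\ge U(m,\Lambda^2_{\tau_2(m)-}).
\end{equation}
\end{lemma}

\begin{proof}
Let $a(v)\ge0$ be the essential supremum, over levels and outcomes, of the violations of \eqref{early} for which the two arguments of $L$ or $U$ have sum at most $v$. Then $a(0)=0$, and $a$ is non-decreasing. It is bounded by Lemma~\ref{lem:levels}.

Let $\tau=\tau_1(n)$ be optimal, put $l=L(\Lambda^1_\tau,n)$, and work on $\{\tau<\infty,\ X_\tau>l\}$. Consider the deviation
\[
\rho=\inf\{t\ge\tau:X_t\le L(\Lambda^1_t,n)\},
\]
and use \eqref{M} with $m=\lambda_1$. The boundary can only jump away from $X$, so $R^1_\rho=Y_\rho$ when $\rho$ is finite. Moreover, $Y_t\le Ce^{-rt}$ on $[\tau,\rho]$.

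A level $j<\Lambda^1_\tau$ of Player~2 stops after $\tau$, when $\Lambda^2\le n$. Hence $X_{\tau_2(j)}\ge U(j,n)-a(j+n)$ for almost every such $j$. If also $\tau_2(j)\le\rho$, then $X_{\tau_2(j)}\ge b_1$, and the derivative in \eqref{M} is at most $Ca(j+n)$. Apply optional sampling between $\tau$ and $\rho\wedge t$, let $t\to\infty$, and use \eqref{opt}. This gives
\begin{equation}\label{gain}
c(X_\tau-l)^2\le T_1(X_\tau;l)-g_1(X_\tau)\le C\int_0^{\Lambda^1_\tau}a(j+n)\,\P\big(\tau_2(j)\le\rho,\ \tau_2(j)<\infty\mid\F_\tau\big)\,dj .
\end{equation}
The first inequality follows from Lemma~\ref{lem:tangent} and compactness, as $X_\tau<K_1$ and $q_1(l)>0$.

The mirror estimate holds at an optimal $\tau_2(m)$. There we start from $Y_{\tau-}$ and include in the integral the levels of Player~1 that stop exactly at $\tau$. These levels also stop when $\Lambda^1\le m$, so the same bound applies to them. At the end of the deviation we use $R^2_\rho\ge Y_\rho$.

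Suppose now that $a(v)=0$, and consider $\Lambda^1_\tau+n\le v+h$. The integrand in \eqref{gain} vanishes outside an interval of length $h$, so the two estimates give $a(v+h)\le C\sqrt h$. Let $d$ be the midpoint of $L(\lambda)$ and $U(\lambda)$, and take $h$ so small that $C\sqrt h<d-L(\lambda)$. The levels of Player~1 that enter the estimates then stop below $d$, and those of Player~2 stop above $d$. In particular, there are no ties among them.

It follows that $\Lambda^1$ is constant after $\tau$ until $X$ reaches $d$. The probability in \eqref{gain} is thus at most the probability that $X$ reaches $d$ before $l$, which is at most $C(X_\tau-l)$. Dividing by $X_\tau-l$, and doing the same for Player~2, we get
\[
a(v+h)\le Ch\,a(v+h).
\]
Hence $a(v+h)=0$ for a small $h$ that does not depend on $v$. Induction gives $a\equiv0$.
\end{proof}

\begin{theorem}\label{thm:unique}
Let $p_1,p_2\in(0,1)$ be such that $\lambda$ is regular. For every $x>0$, the pair defined by \eqref{refl} is the only Nash equilibrium, up to indistinguishability. This applies to all $p_1,p_2\in(0,1)$ if $K_1\le K_2$, or if $\mu=0$ and $\chi\le\chi_c$.
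\end{theorem}

\begin{proof}
Consider any equilibrium. By Lemma~\ref{lem:early}, $\Lambda^2$ moves only when $X\le L(\lambda)$, so the left limit in \eqref{early} can be dropped. Thus almost every level stops no earlier than the right-hand side of \eqref{refl}.

Lemma~\ref{lem:late}, applied to rational points, gives $X_t\ge L(\Lambda_t)$ whenever both beliefs are positive. Let $t<\tau_1(n)$. If $\Lambda^1_t>0$, then $X_t\ge L(\Lambda_t)>L(\Lambda^1_t,n)$. If $\Lambda^1_t=0$, then $X_t>b_1=L(0,n)$ by \eqref{apriori}. So no level of Player~1 stops later than \eqref{refl} prescribes, and the same holds for Player~2. Lemma~\ref{lem:refl} now gives uniqueness, and Proposition~\ref{prop:global} gives the last statement.
\end{proof}

\begin{remark}
For $L(\lambda)<x<U(\lambda)$ both players must randomise, although they never stop at the same price. By Lemma~\ref{lem:goursat} and \eqref{dT}, each value is there strictly decreasing in both $p_1$ and $p_2$. In the symmetric games solved in \cite{DE,EW}, the values in the waiting region depend only on the smaller of the two probabilities.
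\end{remark}

\section{Games with a small doubt}\label{sec:doubt}

Recall that $q=1-p_1\wedge p_2$, so that $\log(1/q)=\lambda_1\wedge\lambda_2$. We compare the equilibrium values $u_i$ with the values $u_i^*$ of Remark~\ref{rem:complete}.

\subsection{Games below the critical ratio}

If $\chi<\chi_c$, then $\beta_1'(s^*)+\beta_2'(s^*)<1$, and therefore
\[
\kappa:=\frac{\beta_1'(s^*)\,\beta_2'(s^*)}{(1-\beta_1'(s^*))(1-\beta_2'(s^*))}\in(0,1).
\]

\begin{theorem}\label{thm:power}
Assume that $K_1\le K_2$, or that $\mu=0$ and $\chi<\chi_c$. For each $x\in(L^*,U^*)$ there are constants $c,C>0$ such that
\[
c\,q^{1-\kappa}\le u_i(x,p_1,p_2)-u_i^*(x)\le C\,q^{1-\kappa}
\]
for $i=1,2$ and all $p_1,p_2\in(0,1)$.
\end{theorem}

\begin{proof}
Put $\xi_1=L^*-L$, $\xi_2=U-U^*$ and $\vartheta=1-\kappa$. By \eqref{dT} and Theorem~\ref{thm:exist}, $u_i-u_i^*$ lies between two positive multiples of $\xi_i(\lambda)$. It therefore suffices to compare $\xi_i(m,n)$ with $e^{-\vartheta(m\wedge n)}$.

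By \eqref{dT} and \eqref{f}, $\partial_lf_1=-1$ at the zeros of $f_1$, and $\partial_uf_2=1$ at the zeros of $f_2$. Let $\alpha_1=-\partial_uf_1$ and $\alpha_2=\partial_lf_2$ at $(L^*,U^*)$. The zero curves $l=K_1e^{-\beta_1(s)}$ and $u=K_2e^{\beta_2(s)}$ then have slopes $dl/du=-\alpha_1$ and $du/dl=-\alpha_2$ at this point. Differentiating them gives $\alpha_1\alpha_2=\kappa$. Furthermore,
\begin{equation}\label{lin}
f_i=\xi_i-\alpha_i\xi_{3-i}+O(\xi_1^2+\xi_2^2).
\end{equation}

For the lower bound, let $B(l)$ be the zero of $f_2(l,\cdot)$ in $[U^*,b_2]$, where $l\in[b_1,L^*]$. It exists by the signs found in the proof of Proposition~\ref{prop:global}. Since $\partial_uf_2=1$ at every zero, it is unique and smooth, with $B'<0$. Solve
\[
z'=f_1(z,B(z)),\qquad z(0)=b_1.
\]
The right-hand side is positive on $[b_1,L^*)$ and vanishes at $L^*$ with derivative $-\vartheta$. Hence $L^*-z(m)\ge ce^{-\vartheta m}$. The pair $(z(m),B(z(m)))$ solves the differential equations in \eqref{goursat}, so comparison gives $L\le z(m)$ and $U\ge B(z(m))$. Thus $\xi_i\ge ce^{-\vartheta m}$, and in the same way $\xi_i\ge ce^{-\vartheta n}$.

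For the upper bound, choose $\vartheta'\in(\vartheta,1\wedge2\vartheta)$ and $\theta\in((1-\vartheta')/\kappa,1)$. Put
\[
E(v)=2e^{-\vartheta v}-e^{-\vartheta'v},\qquad \tilde E(v)=2e^{-\vartheta v}-\theta e^{-\vartheta'v},
\]
and, for $\zeta>0$,
\[
\bar\xi_1=\zeta\big(E(m)+\alpha_1\tilde E(n)\big),\qquad \bar\xi_2=\zeta\big(E(n)+\alpha_2\tilde E(m)\big).
\]
Then
\[
\partial_m\bar\xi_1+\bar\xi_1-\alpha_1\bar\xi_2=\zeta(\kappa\theta-1+\vartheta')e^{-\vartheta'm}+\zeta\alpha_1(1-\theta)e^{-\vartheta'n},
\]
and symmetrically for $\bar\xi_2$. Both coefficients are positive, while the error in \eqref{lin} is $O(\zeta^2e^{-2\vartheta(m\wedge n)})$. For small $\zeta$ the pair $(L^*-\bar\xi_1,U^*+\bar\xi_2)$ is therefore a subsolution, with $\bar\xi_1(0,n)\ge\zeta$ and $\bar\xi_2(m,0)\ge\zeta$.

By Proposition~\ref{prop:global} there is an $n_0$ such that $\xi_i\le\zeta$ on $[n_0,\infty)^2$. Comparison gives
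\[
\xi_i(n_0+m,n_0+n)\le\bar\xi_i(m,n)\le Ce^{-\vartheta(m\wedge n)}.
\]
Since $\xi_i$ is bounded, the upper bound holds everywhere.
\end{proof}

\begin{example}
Let $\mu=0$, $r=\sigma^2$, $K_1=289$ and $K_2=200$. A single player would exercise at $b_1=144.5$ or $b_2=400$. Here $s^*=\log2$, so the complete-information thresholds are $L^*=170$ and $U^*=340$. One finds $\kappa=(36/49)^2$, and the gain from a doubt $q$ is of order $q^{1105/2401}$, roughly $q^{0.46}$. The critical put strike is $200e^{\chi_c}\approx290.7$.
\end{example}

\subsection{Games near the critical ratio}

Let $\mu=0$, and put $D=\sqrt{2\delta^2-1}=\sqrt{1+16r/\sigma^2}$. Write $\partial_1=\partial_m$ and $\partial_2=\partial_n$. In the variables $y_1=\log(K_1/L)$ and $y_2=\log(U/K_2)$, the system \eqref{goursat} reads
\begin{equation}\label{ysys}
\partial_iy_i=\varphi(y_i)-\omega(y_1+y_2-\chi),\qquad
\varphi(y)=\frac{2\coth(y/2)}{\delta^2-1},\quad\omega(s)=\frac{2\delta\coth(\delta s/2)}{\delta^2-1}.
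\end{equation}
The function $\beta:=\beta_1=\beta_2$ is given by $\varphi(\beta(s))=\omega(s)$, and $0<\beta'<1$. The boundary data for $y_i$ equal $\beta(\infty)$ and do not depend on $\chi$.

Let $y_c=\beta(s_c)$. The condition $\beta'(s_c)=1/2$ gives $\coth(y_c/2)=\delta\coth(\delta s_c/2)=D$. Hence
\[
\chi_c=4\artanh\frac1D-\frac2\delta\artanh\frac\delta D,
\]
and
\begin{equation}\label{taylor}
\varphi'(y_c)=-2,\quad\omega'(s_c)=-1,\quad\varphi''(y_c)=2D,\quad\omega''(s_c)=D,\quad\Phi''(s_c)=-D/2 .
\end{equation}
As $\chi\uparrow\chi_c$ the exponent $1-\kappa$ tends to zero. For $\chi>\chi_c$ there is no stationary point, and one expects the two boundaries to linger near the one that has disappeared before they meet. The next theorem confirms this.

\begin{theorem}\label{thm:critical}
Assume that $\mu=0$, $p_1,p_2\in(0,1)$ and $\chi=\chi_c+\epsilon$.
\begin{itemize}
\item[(i)] If $\epsilon=0$, then as $q\to0$,
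\[
\log\frac{L^*}{L(\lambda)}\sim\log\frac{U(\lambda)}{U^*}\sim\frac1{2D\log(1/q)} .
\]
In particular, $u_i-u_i^*$ is of order $1/\log(1/q)$ for each $x\in(L^*,U^*)$.
\item[(ii)] Put $\lambda_c=\pi/(2\sqrt{D\epsilon})$, and fix $h\in(0,1\wedge s_c)$. The following holds for all sufficiently small $\epsilon>0$.

If $q\ge e^{-(1-h)\lambda_c}$, then $\lambda$ is regular and $\log(U(\lambda)/L(\lambda))\ge s_c-h$. Thus the equilibrium is unique, and nobody stops at time zero when $x\in[L(\lambda),U(\lambda)]$.

If $q\le e^{-(1+h)\lambda_c}$, then for no $x>0$ is there an equilibrium with $\Gamma^1_0=\Gamma^2_0=0$.
\end{itemize}
\end{theorem}

\begin{proof}
Throughout, $\epsilon\ge0$ is small, so that $b_1<b_2$ and the origin is regular.

\emph{Step 1: loss of regularity.} Suppose that $\nu$ is not regular, and let $v_0\nu$ be the first point on the segment from $0$ to $\nu$ that is not regular. We claim that
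\begin{equation}\label{collide}
\log(U/L)(v\nu)\to0\qquad\text{as }v\uparrow v_0 .
\end{equation}
Otherwise $s=\log(U/L)$ is bounded away from zero on the rectangles below these points, by monotonicity. Since $f_i>0$ means that $y_i>\beta(s)$, the solution stays in a compact subset of $\cO$. It then agrees with the solution of a truncated problem, and by continuity $v_0\nu$ is regular. This contradiction proves \eqref{collide}.

\emph{Step 2: a lower bound for $y_i$.} Put $\underline y_1=\chi+s-\beta(s)$ and $\underline y_2=\beta(s)$, where $s=s(m)$ solves
\[
(1-\beta'(s))\,s'=\varphi(\underline y_1)-\varphi(\underline y_2),\qquad \underline y_1(0)=\beta(\infty).
\]
Since $\beta(\infty)>y_c$, the initial value $s(0)$ exceeds $s_c$ by a margin that is uniform in small $\epsilon$. The pair $\underline y$ solves \eqref{ysys}, and $\underline y_2\le\beta(\infty)$. By comparison, $y_i\ge\underline y_i$. By Step~1, $(m,n)$ is regular for every $n$ as long as $s(m)>0$.

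We have $\underline y_1-\underline y_2=\chi-\Phi(s)$. So $s'<0$, except at $s_c$ when $\epsilon=0$, and near $s_c$ the values \eqref{taylor} give
\[
s'=-\big(4\epsilon+D(s-s_c)^2\big)\big(1+O(\epsilon+|s-s_c|)\big).
\]
If $\epsilon=0$, then $s-s_c\sim1/(Dm)$, and thus $\underline y_i-y_c\sim1/(2Dm)$. As $\epsilon\downarrow0$, the time that $s$ needs to reach $s_c-h$ is asymptotic to
\[
\int_{-\infty}^\infty\frac{dv}{4\epsilon+Dv^2}=\lambda_c.
\]
The same bounds hold with $m$ and $n$ exchanged. This proves the lower bound in (i) and the first half of (ii).

\emph{Step 3: an upper bound for $y_i$.} For $y>\chi/2$ put $\Psi(y)=2(\omega(2y-\chi)-\varphi(y))$. This function has the sign of $\chi-\Phi(2y-\chi)$, so it is positive except at $y_c$ when $\epsilon=0$. By \eqref{taylor},
\begin{equation}\label{Psi}
\Psi(y)=\big(2\epsilon+2D(y-y_c)^2\big)\big(1+O(\epsilon+|y-y_c|)\big),\qquad \Psi'(y)=O(\epsilon+|y-y_c|).
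\end{equation}
Fix $\theta\in(0,1)$. For $A>0$ consider the smoothed minimum
\[
\Theta(m,n)=-A\log\frac{e^{-m/A}+e^{-n/A}}2,\qquad m\wedge n\le\Theta\le m\wedge n+A\log2 .
\]
Its derivatives $\Theta_i=\partial_i\Theta$ are positive, have sum one, and satisfy $|\partial_i\Theta_i|\le1/A$. For $\zeta>0$, let $V'=-(1-\theta)\Psi(V)$ with $V(0)=y_c+2\zeta$, and put
\[
\bar y_i=V(\Theta)+\tfrac12(1-\theta)\big(\Theta_i-\tfrac12\big)\Psi(V(\Theta)).
\]
Then $\bar y_1+\bar y_2=2V(\Theta)$. If $\epsilon\le\zeta^2$ and $V(\Theta)\ge y_c-2\zeta$, we obtain
\begin{align*}
\varphi(\bar y_i)-\omega(\bar y_1+\bar y_2-\chi)&=-\big[(1-\theta)\Theta_i+\theta/2+O(\zeta)\big]\Psi(V(\Theta)),\\
\partial_i\bar y_i&=-\big[(1-\theta)\Theta_i+O(\zeta+1/A)\big]\Psi(V(\Theta)).
\end{align*}
Choose $A$ large and then $\zeta$ small. The second line is then at least the first, so $\bar y$ corresponds to a subsolution $(L,U)$. On the axes, $\bar y_i\ge y_c+2\zeta-O(A\zeta^2)\ge y_c+\zeta$.

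For $\epsilon=0$, Proposition~\ref{prop:global} gives an $n_0$ such that $y_i\le y_c+\zeta$ on $[n_0,\infty)^2$. The right-hand side of \eqref{ysys} decreases in $\chi$, so by comparison the same $n_0$ works at regular points for $\epsilon>0$. Hence
\begin{equation}\label{upper}
y_i(n_0+m,n_0+n)\le\bar y_i(m,n)
\end{equation}
whenever the point on the left is regular and $V(\Theta)\ge y_c-2\zeta$. For $\epsilon=0$, \eqref{Psi} gives $V(t)-y_c\sim1/(2D(1-\theta)t)$. Since $\theta$ is arbitrary, the asymptotics in (i) follow. The statement about the values then follows from \eqref{dT}.

\emph{Step 4: the boundaries meet.} Let $\epsilon>0$ and $\theta=h/3$. By \eqref{Psi}, $V$ reaches $y_c-2\zeta$ at a time $t_1\sim\lambda_c/(1-\theta)$. By \eqref{upper} and monotonicity, $y_i\le y_c-2\zeta$ at all regular points of $[n_0+t_1,\infty)^2$.

Let $\tilde V'=-\Psi(\tilde V)/2$ with $\tilde V(0)=y_c-2\zeta$. This function reaches $\chi/2$ at a time $t_2$ that stays bounded as $\epsilon\downarrow0$. The pair with both components equal to $\tilde V(m\wedge n)$ again corresponds to a subsolution, because its derivatives are $0$ or $-\Psi/2$ and the right-hand side of \eqref{ysys} is $-\Psi/2$. At regular points we therefore have
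\[
\log(U/L)(n_0+t_1+t,\,n_0+t_1+t)\le2\tilde V(t)-\chi,\qquad t<t_2.
\]
The right-hand side tends to zero, so $\nu=(n_0+t_1+t_2)(1,1)$ is not regular. For small $\epsilon$ its coordinates are less than $(1+h)\lambda_c$.

Suppose finally that $q\le e^{-(1+h)\lambda_c}$ and that an equilibrium has $\Gamma^1_0=\Gamma^2_0=0$. By right-continuity, $\rho=\tau_1(\nu_2)\wedge\tau_2(\nu_1)>0$. Lemma~\ref{lem:late} gives $L(v\nu)\le X_t\le U(v\nu)$ for all $t<\rho$ and all rational $v\in(0,v_0)$. By \eqref{collide}, $X$ is constant on $[0,\rho)$, which is impossible.
\end{proof}

\begin{remark}
When $\lambda$ is not regular we have not constructed an equilibrium. The last part of Theorem~\ref{thm:critical} only shows that, in its range, any equilibrium must begin with an atom. Overlapping payoffs with non-zero drift are covered by Theorems~\ref{thm:exist} and~\ref{thm:unique} at regular points, but we have not determined the set of such points. In that case a boundary might leave $I_1$ or $I_2$ before the two boundaries meet.
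\end{remark}

\end{document}
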